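# A SHORT PROOF OF THE NORMAL SOLUTION THEOREM FOR LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian showed that a feasible linear program is solvable exactly when all large positive multiples of its objective vector have the same Euclidean projection on the feasible region. That projection is then the solution of least 2-norm, and the projections tend to infinity exactly when the program is unbounded. We derive the whole theorem from one elementary estimate: if the projection of $c/\varepsilon$ is not optimal, then its length is at least $\alpha/\varepsilon$, where $\alpha>0$ does not depend on $\varepsilon$. The estimate comes from choosing one improving direction for each set of constraints active at a nonoptimal point. No multipliers, duality, basic solutions, vertex representations or error bounds are used, and it is not assumed that a finite supremum is attained.

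AMS (MOS) Subject Classifications: 90C05, 90C20

Key Words: Linear programming, least norm solution, projection, exact regularization

## 1. Introduction

The *normal solution* of a solvable linear program is its optimal point nearest to the origin. Theorem 2.1 of Mangasarian [6] finds this point, and decides whether it exists, from the projections $x_\varepsilon$ of $c/\varepsilon$ on the nonempty feasible region. Here $c$ is the objective vector and $\varepsilon>0$ is small. Our proof of that theorem rests on two observations:

(i) Finitely many directions suffice to improve every nonoptimal feasible point. As a result, $x_\varepsilon$ is either optimal or of length at least $\alpha/\varepsilon$.

(ii) Any feasible point shorter than $x_\varepsilon$ has a smaller objective value. As a result, $x_\varepsilon$ is never longer than an optimal point.

The proof in [6] takes the first implication of the theorem from the perturbation theory of Mangasarian and Meyer [7]. For the others it passes to Karush-Kuhn-Tucker multipliers, replaces them by basic ones, bounds these, and extracts accumulation points. Later proofs of the first implication use multipliers [4,10] or, for polytopes, vertices [5].

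Both observations have antecedents. The principle behind (i) is that a polyhedral problem has slope bounded away from zero at nonoptimal points. It underlies finite termination of the proximal point method [8,9,3], of which $x_\varepsilon$ is one step from the origin. The work closest to ours is that of Bui, Burachik, Nurminski and Tam [1]. They express the principle through normal cones, as *sharpness* of the feasible set, and deduce that a single projection solves a solvable problem. The inequality behind (ii) appears, for comparison with an optimal point, in Woodstock [10, Theorem 2], and a variant is in Felzenszwalb and Lee [2, Lemma 2.4].

We claim neither principle as new. Our contribution is the proof. It obtains (i) directly from the constraints, whether or not a solution exists, and then gets each of the four implications of the theorem in a few lines. Section 2 contains this proof and the bounds it yields. Section 3 compares it with earlier ones.

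The notation is as follows. The scalar product in $R^n$ is $x\cdot y$, the Euclidean norm is $\|x\|_2$, and $\|x\|$ is any fixed norm. Row $i$ of a matrix $G$ is $G_i$. A nonempty closed convex set $S\subset R^n$ has exactly one point nearest in the 2-norm to a given point $a$, and we call it $p_2(a,S)$. This fact, the Cauchy-Schwarz inequality and the equivalence of norms on $R^n$ are the only results we assume.

## 2. Normal solutions of feasible linear programs

Given an $m\times n$ matrix $A$ and vectors $b\in R^m$ and $c\in R^n$, the problem is

$$\text{(2.1)}\qquad \text{maximize } c\cdot x \quad\text{subject to}\quad x\in X:=\{x\in R^n \mid Ax\le b,\ x\ge 0\}.$$

We write all $m+n$ constraints together as $Gx\le h$. The set $\bar X$ of optimal points is closed and convex, and may be empty.

**2.1 Theorem** (Mangasarian [6]) Suppose that $X\neq\emptyset$, and put $x_\varepsilon:=p_2(c/\varepsilon,X)$ for $\varepsilon>0$.

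a. (i) If $\bar X\ne\emptyset$, then there is an $\bar\varepsilon>0$ such that $x_\varepsilon=p_2(0,\bar X)$ for all $\varepsilon\in(0,\bar\varepsilon]$.

(ii) If there are $\bar\varepsilon>0$ and $\bar x$ such that $x_\varepsilon=\bar x$ for all $\varepsilon\in(0,\bar\varepsilon]$, then $\bar X\neq\emptyset$ and $\bar x=p_2(0,\bar X)$.

b. $\sup_{x\in X}c\cdot x=\infty$ if and only if $\|x_\varepsilon\|\to\infty$ as $\varepsilon\to0+$.

**Proof** By equivalence of norms we may use the 2-norm throughout. For $y\in X$, the function $\|x_\varepsilon+\lambda(y-x_\varepsilon)-c/\varepsilon\|_2^2$ of $\lambda\in[0,1]$ is least at $\lambda=0$. Its derivative there is therefore nonnegative, that is,

$$\text{(2.2)}\qquad c\cdot(y-x_\varepsilon)\le\varepsilon\,x_\varepsilon\cdot(y-x_\varepsilon)\qquad\forall y\in X.$$

By the Cauchy-Schwarz inequality this gives

$$\text{(2.3)}\qquad c\cdot x_\varepsilon-c\cdot y\ \ge\ \varepsilon\|x_\varepsilon\|_2\,\big(\|x_\varepsilon\|_2-\|y\|_2\big)\qquad\forall y\in X.$$

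Let $I(z):=\{i\mid G_iz=h_i\}$. Only finitely many sets $I$ have the form $I(z)$ with $z\in X\setminus\bar X$. For each of them choose one such $z$, and let $d^I$ be the unit vector pointing from $z$ to some feasible point of larger objective value. Then $c\cdot d^I>0$, and $G_id^I\le0$ for $i\in I$. Let $\alpha>0$ be the least of the numbers $c\cdot d^I$, with $\alpha:=1$ if $X=\bar X$.

Suppose that $x_\varepsilon\notin\bar X$, and let $d:=d^{I(x_\varepsilon)}$. The point $y=x_\varepsilon+\lambda d$ is feasible for small $\lambda>0$, since $G_id\le0$ for the constraints active at $x_\varepsilon$ and the others have slack. With this $y$, (2.2) gives $\alpha\le c\cdot d\le\varepsilon\,x_\varepsilon\cdot d\le\varepsilon\|x_\varepsilon\|_2$. Thus for every $\varepsilon>0$,

$$\text{(2.4)}\qquad x_\varepsilon\in\bar X\quad\text{or}\quad\varepsilon\|x_\varepsilon\|_2\ge\alpha .$$

a(i): Let $x^*:=p_2(0,\bar X)$. For $y=x^*$ the left side of (2.3) is nonpositive, so $\|x_\varepsilon\|_2\le\|x^*\|_2$. Whenever $\varepsilon\|x^*\|_2<\alpha$, (2.4) then gives $x_\varepsilon\in\bar X$. Since $x^*$ is the unique shortest point of $\bar X$, we get $x_\varepsilon=x^*$.

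a(ii): For small $\varepsilon$ we have $\varepsilon\|x_\varepsilon\|_2=\varepsilon\|\bar x\|_2<\alpha$, so $\bar x\in\bar X$ by (2.4). Part a(i) now gives $\bar x=p_2(0,\bar X)$.

b ($\Rightarrow$): Here $\bar X=\emptyset$, so $\|x_\varepsilon\|_2\ge\alpha/\varepsilon\to\infty$ by (2.4).

b ($\Leftarrow$): By a(i), $\bar X=\emptyset$, so $\varepsilon\|x_\varepsilon\|_2\ge\alpha$ for all $\varepsilon$ by (2.4). For fixed $y\in X$ the right side of (2.3) therefore tends to $\infty$, and hence $c\cdot x_\varepsilon\to\infty$. □

The proof has also established the following bounds, which are not part of the statement in [6].

**2.2 Corollary** Let $X\ne\emptyset$, and let $\alpha$ be the constant chosen above.

(a) If $\bar X\neq\emptyset$, then $x_\varepsilon=p_2(0,\bar X)$ for every $\varepsilon>0$ with $\varepsilon\|p_2(0,\bar X)\|_2<\alpha$.

(b) If $\bar X=\emptyset$, then $\|x_\varepsilon\|_2\ge\alpha/\varepsilon$ for every $\varepsilon>0$, and $c\cdot x_\varepsilon\to\infty$ as $\varepsilon\to0+$. In particular, a finite supremum in (2.1) is attained.

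**Proof** Part (a) was shown under a(i). In (b), the bound is (2.4), and the limit then follows from (2.3). □

In neither part can $\alpha$ be replaced by a larger constant multiple of itself. Take $n=1$ and $c=1$. For $X=[0,1]$ we have $\alpha=1$ and $x_\varepsilon=\min\{1,1/\varepsilon\}$, which is not optimal for any $\varepsilon>1$. For $X=[0,\infty)$ we have $\alpha=1$ and $x_\varepsilon=1/\varepsilon$.

## 3. Comparison with earlier proofs

Part a(i) fails for general closed convex sets. For example, if $X$ is the unit disc centered at $(1,0)$ and $c=(0,1)$, then no $x_\varepsilon$ is optimal. Every proof must therefore use the polyhedral structure somewhere. Ours does so only in the two short paragraphs leading to (2.4). Table 1 shows what the other approaches rely on.

**Table 1. Approaches to Theorem 2.1**

| Approach | Scope | Tools beyond elementary properties of projections |
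|---|---|---|
| Original [6] | Whole theorem | Theorem 1 of [7], Karush-Kuhn-Tucker conditions, existence of basic solutions, accumulation points, attainment of a finite supremum |
| Multipliers [7,4,10] | Solvable case ($X$ bounded in [10]) | Existence of a Lagrange multiplier for the least norm problem over $\bar X$ |
| Vertices [5] | a(i) for bounded $X$ | Representation of $X$ as the convex hull of its vertices |
| Sharpness [3,1] | Solvable case | Sharp minima or separation from normal cones, together with a proof that polyhedral problems have this property |
| Section 2 | Whole theorem | Finitely many constraints give finitely many active sets |

The multiplier proof of a(i) is brief once a multiplier is available for the constraint $c\cdot x\ge\max_{y\in X}c\cdot y$. However, no feasible point satisfies that constraint strictly, and existence of the multiplier is equivalent to the exactness being proved [4]. The difficulty is thus carried by the duality theorem for linear constraints.

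The vertex proof gives the exact threshold for $\varepsilon$, whereas Corollary 2.2 gives only a sufficient one. To apply it to (2.1), one must first show that a polyhedron is generated by finitely many points and rays, and then extend the argument to the rays.

The sharpness arguments cover some nonpolyhedral problems, and for a(i) they share the mechanism of our proof. Section 2 is simpler in two respects. First, it needs no normal cone, distance to the solution set or steepest direction, because an arbitrary improving direction for each active set is enough. Second, (2.4) does not presuppose a solution. The same inequality therefore proves a(ii) and both halves of b, and the existence theorem of linear programming comes out as a consequence.

The descriptions of [1,3,4,7,8,9] rest on abstracts, later accounts and recollection, rather than on a line-by-line comparison. Nothing in Section 2 depends on them.
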